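# The Rotation Matrix with SVD Is the Optimal Rotation Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rotation representation consists of an encoder, which turns a rotation into a regression target, and a decoder, which turns a noisy prediction back into a rotation. Existing analyses compare a few chosen representations. We optimize over all of them, in every dimension, after fixing the scale of the encoder by its mean squared derivative. For every $SO(n)$ with $n\ge3$, and every Gaussian noise level below a threshold depending only on $n$, the rotation matrix decoded by SVD has exactly the smallest expected squared error. It is the only minimizer up to rigid motions. A threshold is necessary: at large noise, a five-dimensional encoder of $SO(3)$ does better. We also show that the matrix encoder maximizes mutual information at every noise level, and that with SVD it minimizes the worst-case error under bounded perturbations.

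## 1 Introduction

Which vector should a network output in order to specify a rotation? Zhou et al. [20] argued that the target should depend continuously on the rotation, and proposed two matrix columns decoded by Gram–Schmidt. Levinson et al. [15] proposed the full matrix decoded by SVD. They modeled prediction error as small Gaussian noise and showed that, to first order, SVD has half the squared error of Gram–Schmidt.

Their comparison leaves open whether some other representation beats both. There are many candidates, including higher harmonics, tensor embeddings, and learned codes with thousands of coordinates. A first-order calculation cannot decide the matter, because all smooth isometric embeddings of the rotation group have the same first-order error.

We settle the question in the noise model of [15]. A scale must be fixed, since enlarging an encoder has the same effect as shrinking the noise. We bound the mean squared derivative of the encoder, which is a quantitative form of the continuity requirement of [20]. The contributions are:

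- **Exact optimality.** Below a noise threshold that does not depend on the encoder or its dimension, the matrix with SVD uniquely minimizes the expected error (Theorem 1). This is an inequality at each fixed noise level, with no remainder term.
- **Two further criteria.** The same representation is optimal for mutual information and for adversarial perturbations (Theorem 2).
- **A limit.** Theorem 1 fails at large noise (Proposition 1).

## 2 Related Work

Continuous rotation representations were proposed and compared in [20, 15, 18, 5]; see [9] for a survey. Choy [7] analyzes the Jacobians of the SVD and Gram–Schmidt layers. Hielscher and Lippert [13] construct isometric tensor embeddings of $SO(3)$ and its quotients. These works study particular encoders. For the matrix encoder, the best decoder is known from the theory of the matrix Fisher distribution [14, 11].

The closest statistical work concerns second-order efficiency. Efron [8] related second-order error to curvature. Butler and Levit [6] expanded the Bayes risk through order $\sigma^4$ for a fixed smooth submanifold in Gaussian noise. Their results suggest that the least curved isometric embedding should win. However, the remainders depend on the embedding, so the expansions do not identify a minimizer at any positive noise level. Joint optimization of encoder and decoder also arises in zero-delay coding [3], where the constraint is on power.

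Our lower bound is of van Trees type [10]. The use of observation-dependent weights goes back to [4], and the underlying orthogonality argument appears in [19]. The new ingredients are a weight that makes the bound tight for SVD up to an exponentially small term, and a comparison that is uniform over rough encoders of any dimension.

Theorem 2 uses the derivative and concavity formulas of [12, 17]. Its chord inequality is an analogue on $SO(n)$ of Lükő's inequality for closed curves [16, 1]. Aishwarya and Li [2] proved that Euclidean contractions reduce information in Gaussian noise. Our encoders need not be contractions.

## 3 Analysis

Fix $n\ge3$. Let $G=SO(n)$, $m=n(n-1)/2$ and $\mathbb M=\mathbb R^{n\times n}$. We write $|\cdot|$ for Euclidean and Frobenius norms. The group $G$ carries the metric induced from $\mathbb M$ and Haar probability measure.

Every $M\in\mathbb M$ can be written as $Q_1\,\mathrm{diag}(s)\,Q_2^T$ with $Q_1,Q_2\in G$ and *signed singular values* $s_1\ge\dots\ge s_{n-1}\ge|s_n|$. A nearest rotation to $M$ is $\mathtt{SVDO}^+(M)=Q_1Q_2^T$. It is unique when
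$$\operatorname{gap}(M):=s_{n-1}+s_n>0 .$$

Let $A_1,\dots,A_m$ be an orthonormal basis of the skew matrices, and put $\partial_jf(x)=\frac{d}{dt}f(xe^{tA_j})|_{t=0}$. An *encoder* is a map $f$ in the Sobolev space $H^1(G;\mathbb R^d)$, for any $d$. Its *energy* is
$$\mathcal E(f)=\int_G\sum_j|\partial_jf|^2 .$$
The matrix encoder $\iota(x)=x$ has energy $m$. We call $f$ *admissible* if $\mathcal E(f)\le m$. Every map that is 1-Lipschitz for geodesic distance is admissible. We assume neither equivariance nor injectivity.

A *decoder* is any measurable map $g:\mathbb R^d\to G$. For $R$ uniform on $G$ and an independent standard Gaussian vector $Z$, define
$$\mathcal R_\sigma(f,g)=\mathbb E\,\big|g(f(R)+\sigma Z)-R\big|^2,\qquad \mathcal R_\sigma(f)=\inf_g\mathcal R_\sigma(f,g),\qquad \mathcal R^*_\sigma=\mathcal R_\sigma(\iota,\mathtt{SVDO}^+).$$
Padding with zero coordinates does not change $\mathcal R_\sigma(f)$, so we may assume $d\ge n^2$. Let
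$$\delta(f)^2=\min_T\mathcal E(f-T\iota),$$
where $T$ ranges over linear isometries $\mathbb M\to\mathbb R^d$.

### 3.1 The matrix with $\mathtt{SVDO}^+$ minimizes the expected error

**Theorem 1.** *There are $\sigma_0,c>0$, depending only on $n$, such that for every $0<\sigma\le\sigma_0$, every admissible encoder $f$ of any dimension, and every decoder $g$,*
$$\mathcal R_\sigma(f,g)\ \ge\ \mathcal R^*_\sigma+c\,\sigma^4\,\delta(f)^2 .$$

**Corollary 1.** *For $\sigma\le\sigma_0$, the optimal admissible representations are, up to null sets, exactly*
$$f(x)=Tx+y_0,\qquad g(y)=\mathtt{SVDO}^+\big(T^T(y-y_0)\big),$$
*with $T$ a linear isometry. In particular, an optimal encoder of 3D rotations spans an affine space of dimension exactly nine.*

The expected error of SVD is the same at every true rotation. Hence this representation is also optimal when the average over $R$ is replaced by a maximum.

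*Proof sketch (the complete proof is in Appendix A).* Integration by parts on $G$ gives a lower bound on the error for each choice of a weight. One weight makes the bound tight for SVD, up to an exponentially small term. It is built from the factors $1/(s_i+s_j)$ that appear in the SVD gradient.

We adapt this weight to a competing encoder. Three adjustments penalize, in turn, energy at high frequencies, failure to be isometric, and excess bending. Bochner's formula shows that only $\iota$ escapes all three. This handles encoders whose distance from $\iota$ is at least a fixed power of $\sigma$. A Taylor expansion of the exact error, with constants polynomial in $1/\sigma$, covers the rest.

### 3.2 Information and worst-case error

**Theorem 2.** *Let $f$ be admissible.*

1. *For every $\sigma>0$, the mutual information satisfies $I(R;f(R)+\sigma Z)\le I(R;R+\sigma Z)$.*
2. *For $0<\varepsilon<\sqrt2$ and every decoder $g$,*
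$$\sup_{x\in G,\ |\Delta|\le\varepsilon}\operatorname{dist}_G\big(g(f(x)+\Delta),x\big)\ \ge\ \sqrt2\,\arcsin(\varepsilon/\sqrt2),$$
*and $(\iota,\mathtt{SVDO}^+)$ attains equality.*

Both parts follow from one fact: on average, an admissible encoder separates pairs of rotations no more than $\iota$ does. See Appendix B.

### 3.3 Large noise

**Proposition 1.** *Let $n=3$, and let $f(x)$ be $3/\sqrt5$ times the traceless symmetric part of $x$. Then $\mathcal E(f)=3$, and $\mathcal R_\sigma(f)<\mathcal R^*_\sigma$ for all sufficiently large $\sigma$.*

This encoder cannot distinguish a rotation from its inverse. When the signal is weak, it gains by concentrating its energy in five coordinates. The calculation is in Appendix C.

### 3.4 Summary

The matrix encoder always carries the most information about the rotation. At small noise, SVD converts that information into the smallest possible error, and no other representation matches it. At large noise the two criteria can disagree.

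## 4 Comparisons

For a smooth embedding $f$ with metric $\gamma_{ij}=\langle\partial_if,\partial_jf\rangle$, Taylor expansion shows that nearest-point decoding has error $\sigma^2\int\operatorname{tr}\gamma^{-1}+O(\sigma^4)$. The table lists representations of $SO(3)$, each scaled to energy 3. The first row is [15, Corollary 1] after rescaling, and the last follows from (8) below.

| Encoder | Decoder | Expected squared error |
|---|---|---|
| Two columns (6D) | Gram–Schmidt | $4\sigma^2+O(\sigma^3)$ |
| Two columns (6D) | Nearest point | $\frac{10}{3}\sigma^2+O(\sigma^4)$ |
| Any smooth isometric embedding | Nearest point | $3\sigma^2+O(\sigma^4)$ |
| Matrix (9D) | $\mathtt{SVDO}^+$ | $3\sigma^2+\frac98\sigma^4+O(\sigma^5)$ |

The third row shows that the power $\sigma^4$ in Theorem 1 is sharp. The usual quaternion, Euler angle and axis-angle encoders jump across surfaces, so they have infinite energy.

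## 5 Conclusion

Under small Gaussian noise and at equal energy, no encoder and decoder improve on the rotation matrix with SVD, however many coordinates they use. The result concerns noise in the output, and makes no claim about training dynamics. The proof uses compactness and does not give a numerical value for $\sigma_0$. Finding the best threshold remains open.

## References

[1] A. Abrams, J. Cantarella, J. Fu, M. Ghomi, R. Howard. Circles minimize most knot energies. *Topology*, 2003.

[2] G. Aishwarya, D. Li. The Kneser–Poulsen phenomena for entropy. *IMRN*, 2025.

[3] E. Akyol, K. Viswanatha, K. Rose, T. Ramstad. On zero delay source-channel coding. arXiv:1302.3660.

[4] B. Bobrovsky, E. Mayer-Wolf, M. Zakai. Some classes of global Cramér–Rao bounds. *Ann. Statist.*, 1987.

[5] R. Brégier. Deep regression on manifolds: a 3D rotation case study. arXiv:2103.16317.

[6] L. Butler, B. Levit. A Bayesian approach to the estimation of maps between Riemannian manifolds. arXiv:0705.2540.

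[7] C. Choy. Train without orthogonalization, infer with SVD: a gradient analysis of rotation representations. arXiv:2604.05414.

[8] B. Efron. Defining the curvature of a statistical problem. *Ann. Statist.*, 1975.

[9] A. R. Geist et al. Learning with 3D rotations, a hitchhiker's guide to SO(3). *ICML*, 2024.

[10] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

[11] U. Grenander, M. Miller, A. Srivastava. Hilbert–Schmidt lower bounds for estimators on matrix Lie groups for ATR. *IEEE TPAMI*, 1998.

[12] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[13] R. Hielscher, L. Lippert. Locally isometric embeddings of quotients of the rotation group modulo finite symmetries. arXiv:2007.09664.

[14] C. Khatri, K. Mardia. The von Mises–Fisher matrix distribution in orientation statistics. *JRSS B*, 1977.

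[15] J. Levinson, C. Esteves, K. Chen, N. Snavely, A. Kanazawa, A. Rostamizadeh, A. Makadia. An analysis of SVD for deep rotation estimation. arXiv:2006.14616.

[16] G. Lükő. On the mean length of the chords of a closed curve. *Israel J. Math.*, 1966.

[17] M. Payaró, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. arXiv:0903.1945.

[18] V. Peretroukhin et al. A smooth representation of belief over SO(3) for deep rotation learning with uncertainty. *RSS*, 2020.

[19] E. Weinstein, A. Weiss. A general class of lower bounds in parameter estimation. *IEEE Trans. Inf. Theory*, 1988.

[20] Y. Zhou, C. Barnes, J. Lu, J. Yang, H. Li. On the continuity of rotation representations in neural networks. *CVPR*, 2019.

## A Complete proof of Theorem 1

Constants $c,C>0$ may change from line to line. They depend only on $n$ and on any parameters shown as subscripts, and never on $d$. We take $0<\sigma\le1$ and put
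$$\lambda=\tfrac{n-1}2,\qquad \mu=\tfrac n4,\qquad p=2+\tfrac1{3m}.$$
The exponent $p$ is below the critical Sobolev exponent. Applying the scalar Sobolev inequality to $|v|$ gives $\|v\|_p\le C\|v\|_{H^1}$. By interpolation, an $H^1$-bounded sequence that tends to $0$ in $L^2$ also does so in $L^p$.

### A.1 Geometry and normal form

We use the following standard facts.

- The Hessian on $G$ is $\nabla_{ij}=\frac12(\partial_i\partial_j+\partial_j\partial_i)$, and the Ricci curvature is $(n-2)/4$.
- The least nonzero eigenvalue of $-\sum\partial_j^2$ is $\lambda$. Its eigenspace has the orthonormal basis $\sqrt n\,x_{ab}$.
- Conjugation by $O(n)$ is irreducible on skew matrices. Thus a symmetric $m\times m$ matrix invariant under this action is scalar.

Let $B^0_{ij}=\nabla_{ij}\iota=\frac12x(A_iA_j+A_jA_i)$.

**Lemma 1.**

(a) *We have $\sum_jA_j^2=-\lambda I$, and*
$$\langle B^0_{ij},\partial_l\iota\rangle=0,\qquad \sum_j\partial_jB^0_{ij}=-\mu\,\partial_i\iota,\qquad \sum_i\langle B^0_{ij},B^0_{il}\rangle=\mu\delta_{jl}.$$

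(b) *If $u\in H^2$ is Hilbert-valued and $\|\nabla^2u\|_2^2\le\mu\,\mathcal E(u)$, then $u$ is affine in the matrix entries.*

(c) *If $L$ is self-adjoint on $\mathbb M$ and $\langle L(xA),xA\rangle=0$ for all $x\in G$ and all skew $A$, then $L=0$.*

*Proof.* (a) The first and third identities follow from $\sum_jA_jMA_j=\frac12(M^T-\operatorname{tr}(M)I)$. The second holds because symmetric and skew matrices are orthogonal. The matrix in the last identity is constant and invariant, hence scalar. Its trace is $\int|B^0|^2=\mu m$, by the third identity and integration by parts.

(b) Bochner's formula gives $\|\nabla^2u\|_2^2=\|\sum\partial_j^2u\|_2^2-\frac{n-2}4\mathcal E(u)$. This exceeds $(\lambda-\frac{n-2}4)\mathcal E(u)=\mu\mathcal E(u)$ unless $u$ is a constant plus a first eigenfunction.

(c) Put $[M,M']=\langle LM,M'\rangle$. For unit vectors $a\perp a'$ and $b\perp b'$, both matrices $ab^T\pm a'b'^T$ have the form $xA$, because $n\ge3$. Hence
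$$[ab^T,a'b'^T]=0,\qquad [ab^T,ab^T]=-[a'b'^T,a'b'^T].$$
Applying the second relation to three mutually orthogonal pairs gives $[ab^T,ab^T]=0$. Polarize in $a$ and in $b$ separately. Together with the first relation, this makes every entry of $L$ vanish in the standard basis. ∎

**Normal form.** The *linear part* of $f$ is its projection $x\mapsto Lx$ onto the first eigenspace. If $\mathcal E(f)<m$, append a multiple of a higher eigenfunction as a new coordinate, so that the energy becomes $m$. This does not increase $\mathcal R_\sigma(f)$. It does not decrease $\delta(f)$, because $\delta(f)^2-\mathcal E(f)$ depends only on the singular values of $L$.

Next subtract the mean and use the polar decomposition of $L$. We may then assume that $f$ has mean zero and energy $m$, takes values in $V=\mathbb M\oplus\mathbb R^{d'}$, and has as its linear part a positive semidefinite operator on $\mathbb M$. Such an $f$ is in *normal form*. It can be written as
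$$f=f_{t,u}:=\sqrt{1-t^2/m}\;\iota+tu,\qquad 0\le t\le\sqrt m,\quad u\in\mathcal U .$$
Here $\mathcal U$ consists of the mean-zero maps of energy 1 whose linear part is a traceless self-adjoint operator on $\mathbb M$. Conversely, $f_{t,u}$ is in normal form for all $u\in\mathcal U$ when $t\le c$.

Since $\delta(f)^2\le\mathcal E(f-\iota)\le2t^2$, it suffices to prove, for $f_{t,u}$ in normal form,
$$\mathcal R_\sigma(f_{t,u})-\mathcal R^*_\sigma\ge c\,\sigma^4t^2.\tag{1}$$

**Symmetry.** The group $\mathcal G=\{(a,b)\in O(n)^2:\det a=\det b\}$ acts on $G$ and $\mathbb M$ by $x\mapsto axb^T$, and trivially on $\mathbb R^{d'}$. It therefore acts on real and $V$-valued tensor fields on $G$. Write $\bar\xi$ for the $\mathcal G$-average of a field $\xi$.

An invariant field is determined by its value at $I$, so $\|\bar\xi\|_{H^1}\le C\|\xi\|_1$. The invariant mean-zero $V$-valued functions are the multiples of $\iota$. Hence $\bar u=0$ for $u\in\mathcal U$.

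### A.2 A lower bound that is tight for SVD

For small $w\in\mathbb M$, let $I+w=qP$ be the polar decomposition. On skew matrices define $\mathcal L_P\Omega=\frac12(\Omega P+P\Omega)$. Let $T^*_j(w)$ be the unique skew matrix satisfying
$$\operatorname{skew}(q^TT_j^*)=\mathcal L_P^{-1}\big(\tfrac12(A_j+q^TA_jq)\big).\tag{2}$$
Let $\tau^*_{ij}(w)$ be $\langle T_j^*(w),A_i\rangle$, multiplied by a smooth radial cutoff that equals 1 near $0$. Then $\tau^*$ is smooth, compactly supported, and equivariant under conjugation by $O(n)$.

Split $w=a+s$ into skew and symmetric parts. To first order, $q=I+a$ and $P=I+s$. The terms involving $a$ cancel in (2), leaving $T_j^*=A_j-\frac12(sA_j+A_js)+O(|w|^2)$. Therefore
$$\tau^*_{ij}(w)=\delta_{ij}+\langle B^0_{ij}(I),w\rangle+U^*_{ij}(w)+O(|w|^3),\tag{3}$$
where $U^*$ is quadratic and equivariant.

Let $B_{ij}:G\to V$ and $U_{ij}:G\to\mathbb R$ be bounded $H^1$ functions, symmetric in $i,j$. For $z\in V$ with matrix component $z_{\mathbb M}$, define the weight
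$$\tau_{ij}(x,z)=\tau^*_{ij}(\sigma x^Tz_{\mathbb M})+\sigma\langle B_{ij}-B^0_{ij},z\rangle+\sigma^2U_{ij}.$$
With $T_j=\sum_i\tau_{ij}A_i$ and $D_j=\langle\partial_jf,\,z-\nabla_z\rangle$, put
$$\Psi=\sum_j\big(D_jT_j+\sigma\,\partial_jT_j+\sigma A_jT_j\big),\qquad W=I+\sigma\Psi .$$
Here $\partial_jT_j$ is taken at fixed $z$.

Fix a smooth, compactly supported, $O(n)$-conjugation-invariant function $\eta$ on $\mathbb M$ with $0\le\eta\le\operatorname{dist}(\cdot,G)^2$, and with $\eta=\operatorname{dist}(\cdot,G)^2$ near $G$. Evaluating $W$ at $(R,Z)$, define
$$\mathcal J(f,B,U)=\mathbb E\big[n-|W|^2+\eta(W)\big].$$

**Lemma 2.** *We have $\mathcal R_\sigma(f)\ge\mathcal J(f,B,U)$, and $|\mathcal R^*_\sigma-\mathcal J(\iota,B^0,0)|\le Ce^{-c/\sigma^2}$.*

*Proof.* Let $\phi$ be the standard Gaussian density on $V$. Fix $y$, put $z=(y-f(x))/\sigma$, and differentiate in $x$ at fixed $y$. The Sobolev chain rule gives
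$$\sigma\sum_j\partial_j\big[\phi(z)\,x\,T_j(x,z)\big]=\phi(z)\,x\,\Psi(x,z).\tag{4}$$
The left side integrates to zero over $G$. Thus $\mathbb E[R\Psi\mid Y]=0$ for $Y=f(R)+\sigma Z$. For every decoder it follows that
$$\mathcal R_\sigma(f,g)=2n-2\,\mathbb E\langle R^Tg(Y),W\rangle=\mathbb E\big[n-|W|^2+|W-R^Tg(Y)|^2\big].\tag{5}$$
Since $R^Tg(Y)\in G$, this proves the first claim.

Now take $(f,B,U)=(\iota,B^0,0)$, and suppose that $\sigma$ and $|\sigma z_{\mathbb M}|$ are small. Write $y_{\mathbb M}=QP$ with $Q=\mathtt{SVDO}^+(y_{\mathbb M})$. Then $I+\sigma x^Tz_{\mathbb M}=qP$ with $q=x^TQ$. Fix $i$ and let $\Omega=\mathcal L_P^{-1}A_i$, which depends only on $y$. By (2),
$$\langle q^TT_j,A_i\rangle=\big\langle A_j,\tfrac12(\Omega+q\Omega q^T)\big\rangle .$$
These are the components of the vector field $\frac12(x\Omega+Q\Omega Q^Tx)$ on $G$. It is a sum of a left-invariant and a right-invariant field, so it has zero divergence. The derivative of $\sigma^2\log\phi(z)$ along it is
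$$\big\langle qP,\tfrac12(\Omega+q\Omega q^T)\big\rangle=\langle q,\mathcal L_P\Omega\rangle=\langle q,A_i\rangle .$$
Multiply (4) by $\sigma Q^T$ and pair with $A_i$. This gives $\langle\sigma q^T\Psi,A_i\rangle=\langle q,A_i\rangle=-\langle q^T,A_i\rangle$. Hence $q^TW$ is symmetric.

Also $|W-I|\le C(|\sigma z_{\mathbb M}|+\sigma^2)$. So $q$ is the nearest rotation to $W$, and $|W-q|^2=\eta(W)$. The integrand in (5) for $\mathtt{SVDO}^+$ therefore equals that of $\mathcal J$ outside an event of probability at most $Ce^{-c/\sigma^2}$. Both integrands are bounded, because $\tau^*$ has compact support. ∎

### A.3 A uniform second-order comparison

Put $\gamma_{ij}=\langle\partial_if,\partial_jf\rangle$, $N_{ijl}=\langle B_{ij},\partial_lf\rangle$ and $\omega(X)=\min(|X|,|X|^2)$. Define
$$S=\sum_{i,j,l}\big(\gamma_{jl}\langle B_{ij},B_{il}\rangle+N_{ijl}N_{ilj}\big),$$
$$\Phi(f,B,U)=\int\Big[-2\sum_{i,j}\langle\partial_if,\partial_jB_{ij}\rangle-S-2\langle\gamma-I,U\rangle-C_0\,\omega(\gamma-I)\Big]-\mu m .$$
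The constant $C_0$ depends only on $n$ and is chosen in the next proof. Lemma 1(a) gives $\Phi(\iota,B^0,0)=0$.

**Lemma 3.** *For each $\Lambda$ there is a function $\epsilon_\Lambda(\sigma)$, tending to $0$ as $\sigma\to0$, with the following property. If $\mathcal E(f)=m$, $|B|,|U|\le\Lambda$ and $\xi=(f-\iota,B-B^0,U)$, then*
$$\mathcal R_\sigma(f)-\mathcal R^*_\sigma\ge\sigma^4\Big[\Phi(f,B,U)-\epsilon_\Lambda(\sigma)\big(\|\xi\|_{H^1}^2+\|\bar\xi\|_{H^1}\big)\Big]-Ce^{-c/\sigma^2}.$$

*Proof.* At a point $x$, collect the values of $\partial f,B,\partial B,U,\partial U$, and multiply their $\mathbb M$-components on the left by $x^T$. Call the result $J(x)$. For $(\iota,B^0,0)$ it is a constant $J_0$.

After integration in $z$, the integrand of $\mathcal J$ depends only on $(J,\sigma)$. The number of vectors in $J$ depends only on $n$. By rotating $\mathbb R^{d'}$, we may therefore check pointwise estimates in a dimension depending only on $n$. All derivatives of $\Psi$ in $(J,\sigma)$ grow at most polynomially in $z$, so we may differentiate under the Gaussian integral.

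*The quadratic part.* Since $\operatorname{tr}\Psi=-\sigma\operatorname{tr}\tau$, we have $n-|W|^2=\sigma^2(2\operatorname{tr}\tau-|\Psi|^2)$. Put $\zeta_i=\langle\partial_if,z\rangle$ and $\tilde U=U+U^*(x^Tz_{\mathbb M})$. By (3), $\tau=I+\sigma\langle B,z\rangle+\sigma^2\tilde U+O(\sigma^3)$. Hence
$$\Psi=\sum_i\psi_iA_i-\sigma\lambda I+\sigma^2(\text{a symmetric matrix})+O(\sigma^3),$$
$$\psi_i=\zeta_i+\sigma\sum_jD_j\langle B_{ij},z\rangle+\sigma^2\sum_j\big(D_j\tilde U_{ij}+\langle\partial_jB_{ij},z\rangle\big).$$
Gaussian integration by parts gives $\mathbb E_z[\zeta_iD_jF]=\gamma_{ij}\mathbb E_zF$. Wick's formula gives $\sum_i\mathbb E_z(\sum_jD_j\langle B_{ij},z\rangle)^2=S$. Therefore
$$\begin{aligned}\mathbb E_z\big[n-|W|^2\big]={}&\sigma^2(2m-\operatorname{tr}\gamma)+\sigma^5F_1(J,\sigma)\\&-\sigma^4\Big[2\sum_{i,j}\langle\partial_if,\partial_jB_{ij}\rangle+S+2\langle\gamma-I,\mathbb E_z\tilde U\rangle+n\lambda^2\Big].\end{aligned}\tag{6}$$
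Here $F_1$ is a polynomial in $J$ with coefficients smooth in $\sigma\in[0,1]$. It has degree at most two in $(\partial f,\partial B,\partial U)$, because $\Psi$ is affine in those variables.

The symmetric part of $\mathbb E_zU^*$ is invariant, hence scalar. Since $\int\operatorname{tr}\gamma=m$, its contribution to (6) integrates to zero.

*The distance part.* With $\zeta=\sum\zeta_iA_i$, we have $W^TW=I-\sigma^2(\zeta^2+2\lambda I)+O(\sigma^3)$. Hence
$$0\le\sigma^{-4}\,\mathbb E_z\eta(W)=\kappa(\gamma)+\sigma F_2(J,\sigma),\qquad \kappa(\gamma)=\mathbb E_z\big|\lambda I+\tfrac12\zeta^2\big|^2,$$
where $F_2$ is smooth. The polynomial $\kappa$ is invariant, so its differential at $I$ is a multiple $\kappa_1\operatorname{tr}$ of the trace. Choose $C_0$ so large that
$$\kappa_-(\gamma):=\kappa(I)+\kappa_1\operatorname{tr}(\gamma-I)-C_0\,\omega(\gamma-I)$$
is at most $\kappa(\gamma)$ for $|\gamma-I|\le1$, and at most $0$ otherwise. Then $\kappa_-\le\min(\kappa,C)$ on positive semidefinite matrices.

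*The remainders.* Let $a_\sigma(J)$ be the affine Taylor polynomial of $F_1+F_2$ at $J_0$. For every $r\ge1$,
$$\sigma F_1+\kappa(\gamma)+\sigma F_2\ \ge\ \kappa_-(\gamma)+\sigma a_\sigma(J)-\big(Cr^{-2}+C_{\Lambda,r}\,\sigma\big)|J-J_0|^2.\tag{7}$$
For $|J-J_0|\le r$, this is Taylor's theorem. For $|J-J_0|>r$, use $\kappa+\sigma F_2\ge0$, $\kappa_-\le C$, and $|F_1|+|a_\sigma|\le C_\Lambda|J-J_0|^2$. The infimum over $r$ of the coefficient in parentheses tends to $0$ with $\sigma$.

At $J_0$, (7) is an equality, so
$$\mathcal J(\iota,B^0,0)=m\sigma^2+\big(\mu m-n\lambda^2+\kappa(I)\big)\sigma^4+\sigma^5a_\sigma(J_0).\tag{8}$$
Integrate (6) and (7) over $G$, and subtract (8). We have $\int|J-J_0|^2\le\|\xi\|_{H^1}^2$, so the only term left to estimate is $\sigma^5\int(a_\sigma(J)-a_\sigma(J_0))$. This integral is a $\mathcal G$-invariant linear functional of $\xi$, bounded by $C\|\xi\|_{H^1}$. It therefore equals its value at $\bar\xi$, and is bounded by $C\|\bar\xi\|_{H^1}$. Lemma 2 finishes the proof. ∎

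We also record a form of $\Phi$ centered at $\iota$. Write $f=\iota+e$ and $B=B^0+X$, and assume $\mathcal E(f)=m$ and $|X|\le\sqrt m$. Lemma 1(a) gives
$$-2\int\sum\langle\partial_if,\partial_jB_{ij}\rangle=2\mu m-\mu\,\mathcal E(e)+2\int\langle B^0,X\rangle-2\int\sum\langle\partial_ie,\partial_jX_{ij}\rangle,$$
$$S\le\mu\operatorname{tr}\gamma+2\langle B^0,X\rangle+|X|^2+|N|^2+C|\gamma-I||X| .$$
Consequently,
$$\Phi\ge\int\Big[-2\sum_{i,j}\langle\partial_ie,\partial_jX_{ij}\rangle-2\langle\gamma-I,U\rangle-\Theta\Big],\tag{9}$$
where
$$\Theta=\mu|\partial e|^2+|X|^2+|N|^2+C|\gamma-I||X|+C_0\,\omega(\gamma-I).$$
We have $|N|\le C(|\partial e|+|X|)$ and $|\gamma-I|\le C(|\partial e|+|\partial e|^2)$. It follows that
$$\omega(\gamma-I)\le C|\partial e|^2,\qquad \Theta\le C\big(|\partial e|^2+|X|^2\big).\tag{10}$$

### A.4 Encoders at distance at least a power of $\sigma$

**Lemma 4.** *For each $\nu>0$ there are $c_\nu,\sigma_\nu>0$ such that (1) holds with constant $c_\nu$ whenever $f_{t,u}$ is in normal form, $\sigma\le\sigma_\nu$ and $t\ge\sigma^\nu$.*

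*Proof.* Otherwise there are $\sigma_k\to0$ and $f_k=f_{t_k,u_k}$ in normal form, with $t_k\ge\sigma_k^\nu$ and
$$\mathcal R_{\sigma_k}(f_k)-\mathcal R^*_{\sigma_k}\le\sigma_k^4t_k^2/k .$$
Put $e_k=f_k-\iota$. Then $\|e_k\|_{H^1}=O(t_k)$ and $\|\bar e_k\|_{H^1}=O(t_k^2)$.

Call $(B_k,U_k)$ a *test sequence* if it is uniformly bounded and $\xi_k=(e_k,B_k-B^0,U_k)$ satisfies $\|\xi_k\|_{H^1}=O(t_k)$ and $\|\bar\xi_k\|_{H^1}=O(t_k^2)$. By Lemma 3, every test sequence satisfies
$$\limsup_k\ t_k^{-2}\,\Phi(f_k,B_k,U_k)\le0.\tag{11}$$

Pad with zeros so that the dimensions $d'_k$ tend to infinity, and regard all the target spaces $V_k$ as subspaces of $\mathbb M\oplus\ell^2$. Order an eigenbasis of $L^2(G)$ by eigenvalue. Rotate $\mathbb R^{d'_k}$ so that the $j$-th Fourier coefficient of $f_k$ lies in $\mathbb M\oplus\mathbb R^j$ for every $j$.

Each Fourier coefficient of $e_k/t_k$ now stays in a compact set, and the $H^1$ bound makes the $L^2$ tails uniformly small. Along a subsequence, $t_k\to t_\infty$ and $e_k/t_k\to e$, strongly in $L^2$ and weakly in $H^1$. If $t_\infty=0$, then $\bar e=0$.

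**Step 1: the convergence is strong in $H^1$.** Let $e^{(k)}$ be the projection of $e$ onto $V_k$, and put $v_k=e_k-t_ke^{(k)}$. Then $v_k/t_k$ is bounded in $H^1$ and tends to $0$ in $L^p$.

Fix $K\ge1$. Let $\chi$ be the nearest-point projection onto the ball of radius $1/K$, and let $\rho(v)=\min(1,(K|v|)^p)$. Choose $B=B^0+X$ with
$$X_{ij}=-K\chi(v_k)\,\delta_{ij},\qquad U=-K\rho(v_k)\,I .$$
This is a test sequence. The functions $\chi$ and $\rho$ are bounded, Lipschitz, and zero at $0$. For the averages, use $\|\bar v_k\|_{H^1}=O(t_k^2)$, $|\chi(v)-v|\le K|v|^2$ and $\rho(v)\le K^2|v|^2$. Moreover $|X|\le\sqrt m$, $\|X\|_2=o(t_k)$ and $\int\rho(v_k)=o(t_k^2)$.

Since $\chi(v_k)/t_k\to0$ weakly in $H^1$, the first term of (9) integrates to
$$2K\int\langle\partial v_k,\partial\chi(v_k)\rangle+o(t_k^2).$$
The second term of (9) is
$$2K\rho(v_k)\big(|\partial f_k|^2-m\big)\ge K\rho(v_k)|\partial v_k|^2-CK\rho(v_k)\big(1+t_k^2|\partial e|^2\big).$$
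The last summand integrates to $o(t_k^2)$, since $\rho(v_k)$ is bounded and has integral $o(t_k^2)$.

Almost everywhere,
$$2\langle\partial v_k,\partial\chi(v_k)\rangle+\rho(v_k)|\partial v_k|^2\ge|\partial v_k|^2 .$$
Indeed, where $|v_k|<1/K$ the first term is $2|\partial v_k|^2$. Elsewhere it is nonnegative, because $\chi$ is monotone, and $\rho=1$.

Now (9), (10) and (11) give $K\limsup t_k^{-2}\mathcal E(v_k)\le C$, with $C$ independent of $K$. Letting $K\to\infty$ shows that $e_k/t_k\to e$ in $H^1$.

In the remaining steps, smooth fields are understood to have finitely many nonzero coordinates. Such fields are dense in $L^2$. We also use that a tensor $N_{ijl}$ vanishes if it is symmetric in $i,j$ and antisymmetric in $j,l$.

**Step 2: the case $t_\infty>0$.** Here $f_k\to f:=\iota+t_\infty e$ in $H^1$. Any fixed smooth pair $(B,U)$ is a test sequence, so $\Phi(f,B,U)\le0$. Since $U$ is arbitrary and enters linearly, $\gamma=I$ almost everywhere.

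It follows that $|S|\le2|B|^2$, and
$$-2\int\sum\langle\partial_if,\partial_jB_{ij}\rangle\le\mu m+\int S .$$
The left side is therefore a bounded functional of $B\in L^2$. Thus $\nabla^2f\in L^2$ and $f\in H^2$.

Let $B\to\nabla^2f$ in $L^2$. In the limit, $N_{ijl}+N_{ilj}=(\nabla_i\gamma)_{jl}=0$, so $N=0$. The inequality becomes $\|\nabla^2f\|_2^2\le\mu m=\mu\mathcal E(f)$.

By Lemma 1(b), $f(x)=Lx$, where $L$ is positive semidefinite on $\mathbb M$ by the normal form. Since $\gamma=I$, Lemma 1(c) gives $L^2=I$. Hence $f=\iota$, which contradicts $t_\infty>0$.

**Step 3: the case $t_\infty=0$.** Now $\mathcal E(e)=1$ and $\bar e=0$, and the linear part of $e$ is self-adjoint on $\mathbb M$. The metrics $\gamma_k$ of $f_k$ satisfy
$$(\gamma_k-I)/t_k\to\dot\gamma\ \text{ in }L^1,\qquad \dot\gamma_{ij}=\langle\partial_i\iota,\partial_je\rangle+\langle\partial_j\iota,\partial_ie\rangle .$$
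For smooth symmetric fields $\dot X,\dot U$ with zero $\mathcal G$-average, $(B^0+t_k\dot X,\ t_k\dot U)$ is a test sequence.

Taking $\dot X=0$ in (9)–(11) gives $-2\int\langle\dot\gamma,\dot U\rangle\le C$ for all such $\dot U$. Since $\dot\gamma$ has zero $\mathcal G$-average, $\dot\gamma=0$.

Therefore $t_k^{-2}\omega(\gamma_k-I)\to0$ in measure. By (10) and Step 1 this sequence is uniformly integrable, so it tends to $0$ in $L^1$. Now take $\dot U=0$ and pass to the limit in (9) and (11):
$$-2\int\sum\langle\partial_ie,\partial_j\dot X_{ij}\rangle\le\mu+\|\dot X\|_2^2+\|\dot N\|_2^2,\qquad \dot N_{ijl}=\langle B^0_{ij},\partial_le\rangle+\langle\dot X_{ij},\partial_l\iota\rangle .$$
The left side vanishes on invariant fields, because $\bar e=0$. It is therefore a bounded functional on all of $L^2$. Thus $e\in H^2$, and $\nabla^2e$ has zero $\mathcal G$-average.

Let $\dot X\to\nabla^2e$ in $L^2$. In the limit, $\dot N_{ijl}+\dot N_{ilj}=(\nabla_i\dot\gamma)_{jl}=0$, so $\dot N=0$. We obtain $\|\nabla^2e\|_2^2\le\mu=\mu\mathcal E(e)$.

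By Lemma 1(b), the mean-zero map $e$ equals its linear part. Since $\dot\gamma=0$, Lemma 1(c) gives $e=0$. This contradicts $\mathcal E(e)=1$. ∎

### A.5 Encoders very close to the matrix

In this subsection $Y=\iota(R)+\sigma Z$, $M_0=\mathbb E[R\mid Y]$ and $\Gamma=\operatorname{gap}(M_0)$. The first assertion of the next lemma is classical [14, 11]. We need the quantitative bound.

**Lemma 5.** *For the encoder $\iota$, the almost everywhere unique optimal decoder is $\mathtt{SVDO}^+(Y_{\mathbb M})$. Moreover, $\mathbb E\,\Gamma^{-3/2}\le C\sigma^{-C}$.*

*Proof.* By equivariance, assume $Y_{\mathbb M}=\operatorname{diag}(s)$ with signed singular values $s$. The posterior density is proportional to $\exp(\langle Y_{\mathbb M},x\rangle/\sigma^2)$. It is invariant under conjugation by diagonal sign matrices, so $M_0=\operatorname{diag}(a)$ for some vector $a$.

For $i\ne j$, let $\Omega$ be the skew matrix with $\langle x,\Omega\rangle=x_{ij}-x_{ji}=:\theta(x)$. Along the divergence-free field $x\Omega+\Omega x$, the derivative of $\theta$ is $2(x_{ii}+x_{jj})$, and that of $\langle Y_{\mathbb M},x\rangle$ is $-(s_i+s_j)\theta$. Integration by parts gives
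$$a_i+a_j=\frac{s_i+s_j}{2\sigma^2}\,\mathbb E[\theta(R)^2\mid Y].$$
Almost surely all these sums are positive. Then $I$ is the unique maximizer of $\langle\cdot,M_0\rangle$ on $G$, which proves the first assertion. Also $\Gamma=\min_{i\ne j}(a_i+a_j)$.

The logarithm of the posterior density is $|s|/\sigma^2$-Lipschitz, so the density is at most $C(1+|s|/\sigma^2)^m$. Since $\theta$ is a nonzero real-analytic function, $\{|\theta|\le r\}$ has Haar measure at most $Cr^c$. These two bounds give
$$\Gamma\ge c\,(s_{n-1}+s_n)\,(1+|s|/\sigma^2)^{-C}.$$
Finally, the density of $Y_{\mathbb M}$ is at most $C\sigma^{-n^2}e^{-|y|^2/4}$. The Jacobian of the singular value decomposition is a constant times $\prod_{i<j}(s_i^2-s_j^2)$, which contains the factor $s_{n-1}+s_n$. The remaining singularity $(s_{n-1}+s_n)^{-1/2}$ is locally integrable, and the bound follows. ∎

**Lemma 6.** *For $u\in\mathcal U$ there is a number $b_\sigma(u)$ such that, for all $0\le t\le1$,*
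$$\big|\mathcal R_\sigma(f_{t,u})-\mathcal R^*_\sigma-b_\sigma(u)\,t^2\big|\le C\sigma^{-C}t^p .$$

*Proof.* Let $h(M)=\max_{x\in G}\langle x,M\rangle$. For an encoder $\iota+e$, put $v=e(R)/\sigma$. A Gaussian change of measure and the homogeneity of $h$ give
$$\mathcal R_\sigma(\iota+e)=2n-2\,\mathbb E\,h\Big(\mathbb E\big[R\,\exp(\langle v,Z\rangle-|v|^2/2)\ \big|\ Y\big]\Big).$$
Let $\beta_1=\langle v,Z\rangle$, $\beta_2=\frac12(\beta_1^2-|v|^2)$, and $M_i=\mathbb E[R\beta_i\mid Y]$ for $i=1,2$. Given $R$, the exponential differs from $1+\beta_1+\beta_2$ by at most $C\min(|v|^2,|v|^3)\le C|v|^p$ in $L^1$. Since $h$ is Lipschitz, we may replace its argument by $M_0+M_1+M_2$ at a cost of $C\,\mathbb E|v|^p$.

Where $\operatorname{gap}(M)>0$, the function $h$ is smooth with gradient $Q=\mathtt{SVDO}^+(M)$. Differentiating $M=QP$, with $P$ symmetric, gives the SVD gradient formula
$$dQ=Q\,\mathcal L_P^{-1}\operatorname{skew}(Q^TdM).$$
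The eigenvalues of $\mathcal L_P$ are $(s_i+s_j)/2$ for $i<j$. On bounded sets, therefore, $|\nabla^2h|\le C\operatorname{gap}^{-1}$ and $|\nabla^3h|\le C\operatorname{gap}^{-3}$.

With derivatives evaluated at $M_0$, we obtain
$$\big|h(M_0+M_1)-h(M_0)-\langle\nabla h,M_1\rangle-\tfrac12\nabla^2h[M_1,M_1]\big|\le C\frac{|M_1|^2}{\Gamma}\min\Big(1,\frac{|M_1|}{\Gamma^2}\Big),$$
$$\big|h(M_0+M_1+M_2)-h(M_0+M_1)-\langle\nabla h,M_2\rangle\big|\le C|M_2|\min\Big(1,\frac{|M_1|+|M_2|}{\Gamma}\Big).$$
For increments smaller than $c\Gamma$, these follow from Taylor's theorem, since $\operatorname{gap}$ is Lipschitz. For larger increments they follow from the Lipschitz bound on $h$ and from $\Gamma\le C$.

Put $\Xi^p=\mathbb E[\,|\beta_1|^p+|v|^p\mid Y]$. Then $|M_1|\le C\Xi$ and $|M_2|\le C\Xi^2$. Since $1+2(p-2)<5/4$, both errors are at most $C\,\Xi^p\,\Gamma^{-5/4}$.

By equivariance, the law of $\Gamma$ given $R$ does not depend on $R$. Hölder's inequality conditional on $R$, followed by Lemma 5, gives
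$$\mathbb E\big[\Xi^p\Gamma^{-5/4}\big]=\mathbb E\big[(|\beta_1|^p+|v|^p)\Gamma^{-5/4}\big]\le C\,\mathbb E|v|^p\,\big(\mathbb E\,\Gamma^{-3/2}\big)^{5/6}\le C\sigma^{-C}\|e\|_p^p .$$
We have shown that
$$\mathcal R_\sigma(\iota+e)=\mathcal R^*_\sigma+\ell_1(e)+\ell_2(e)+O\big(\sigma^{-C}\|e\|_p^p\big),$$
where $\ell_1$ is linear and $\ell_2$ is quadratic. The same conditioning gives $|\ell_i(e)|\le C\sigma^{-C}\|e\|_2^i$. The functional $\ell_1$ is $\mathcal G$-invariant, so $\ell_1(u)=\ell_1(\bar u)=0$.

Substitute $e=tu-(t^2/2m+O(t^4))\,\iota$. The lemma follows with $b_\sigma(u)=\ell_2(u)-\ell_1(\iota)/2m$. ∎

*Proof of Theorem 1 and Corollary 1.* Choose $\nu$, depending only on $n$, so large that the error in Lemma 6 is at most $C\sigma^5t^2$ for $t\le\sigma^\nu$. Lemma 4 gives (1) for $t\ge\sigma^\nu$.

For small $\sigma$, the encoder $f_{\sigma^\nu,u}$ is in normal form for every $u\in\mathcal U$. Applying Lemmas 4 and 6 to it gives $b_\sigma(u)\ge c_\nu\sigma^4-C\sigma^5$. Hence, for all $t\le\sigma^\nu$,
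$$\mathcal R_\sigma(f_{t,u})-\mathcal R^*_\sigma\ge(c_\nu\sigma^4-2C\sigma^5)\,t^2 .$$
This proves (1) for small $\sigma$, and with it the theorem.

An optimal encoder must have $\delta(f)=0$, so it is $T\iota$ plus a constant. Lemma 5 identifies its decoder. ∎

## B Proof of Theorem 2

**Lemma 7.** *For every encoder $f$ and every $y\in G$,*
$$\int_{O(n)}\int_G\big|f(xbyb^T)-f(x)\big|^2\,dx\,db\le\frac{\mathcal E(f)}m\,|y-I|^2 .$$

*Proof.* After conjugation, $y=y(\theta)=\exp(\sum_i\theta_i\Omega_i)$. Here the $\Omega_i$ generate rotations in orthogonal coordinate planes, and $|\Omega_i|^2=2$. The function
$$F(\theta)=\iint\big\langle f(xb\,y(\theta)\,b^T),f(x)\big\rangle\,dx\,db$$
is continuous and positive definite on the torus. Conjugation by a reflection shows that it is even in each variable. Thus $F=\sum_kc_k\prod_i\cos(k_i\theta_i)$, with integer vectors $k$ and $c_k\ge0$.

The sum $\sum_kc_kk_i^2$ is the mean squared derivative of $f$ in the direction $b\Omega_ib^T$. By irreducibility it equals $2\mathcal E(f)/m$. Also,
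$$1-\prod_i\cos(k_i\theta_i)\le\sum_i(1-\cos k_i\theta_i)\le\sum_ik_i^2(1-\cos\theta_i).$$
The left side of the lemma is $2(F(0)-F(\theta))$, and $|y-I|^2=4\sum_i(1-\cos\theta_i)$. The claim follows. ∎

*Part 1.* We use the following result [12, 17]. For a bounded random vector $X$ and $Y_a=\operatorname{diag}(\sqrt a)X+Z$, the function $a\mapsto I(X;Y_a)$ is concave on the nonnegative orthant. Its partial derivatives are $\frac12\mathbb E\operatorname{Var}(X_i\mid Y_a)$.

Suppose first that $f$ is bounded. Let $\varphi(t)$ be the mutual information for the encoder $(\sqrt{1-t}\,\iota,\sqrt t\,f)$. Given $R+\sigma Z$, draw $R'$ from the posterior, conditionally independently of $R$. Then
$$\varphi(1)-\varphi(0)\le\varphi'(0)=\frac1{4\sigma^2}\,\mathbb E\big[\,|f(R)-f(R')|^2-|R-R'|^2\big].$$
The law of $(R,R')$ is $\mathcal G$-invariant, so it is a mixture of the laws of the pairs $(x,xbyb^T)$ in Lemma 7. The right side is therefore at most $0$.

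For unbounded $f$, project its values onto larger and larger balls. This does not increase the energy, and mutual information is lower semicontinuous.

*Part 2.* Put $\alpha=\arcsin(\varepsilon/\sqrt2)$, and let $y$ rotate one plane through the angle $2\alpha$. Then $|y-I|=2\varepsilon$. By Lemma 7 there are $x,x'$ at geodesic distance $2\sqrt2\,\alpha$ with $|f(x)-f(x')|\le2\varepsilon$. The midpoint of $f(x)$ and $f(x')$ is an allowed observation for both. Any decoder therefore errs by at least $\sqrt2\,\alpha$ on one of them.

For the upper bound, take $x=I$ by equivariance. Write $I+\Delta=qP$ with $q=\mathtt{SVDO}^+(I+\Delta)$, and let $\theta_i\in[0,\pi]$ be the rotation angles of $q$. Then $|P-q^T|\le\varepsilon$. Taking skew parts gives $2\sum\sin^2\theta_i\le\varepsilon^2$.

Any two eigenvalues of $P$ have a nonnegative sum, so $P$ has trace $r_i\ge0$ on the $i$-th rotation plane. Compressing to that plane gives
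$$\varepsilon^2\ge2\sin^2\theta_i+\tfrac12(r_i-2\cos\theta_i)^2 .$$
If $\cos\theta_i\le0$, the right side is at least $2$, which is impossible. Hence $\theta_i\le\alpha$. Since $\theta/\sin\theta$ is increasing, $\sum\theta_i^2\le\alpha^2$. Thus $\operatorname{dist}_G(q,I)\le\sqrt2\,\alpha$. ∎

## C Proof of Proposition 1

Let $n=3$ and $f=L\iota$, with $L$ self-adjoint on $\mathbb M$. Then $\mathcal E(f)=\operatorname{tr}(L^2)/3$. With $h$ as in Lemma 6, as $\sigma\to\infty$,
$$\mathcal R_\sigma(f)=6-2\,\mathbb E\,h\Big(\int x\,e^{\langle Lx,Z\rangle/\sigma-|Lx|^2/2\sigma^2}dx\Big)=6-\frac2{3\sigma}\,\mathbb E\,h(LZ)+O(\sigma^{-2}).$$
Let $\Pi$ be the projection onto traceless symmetric matrices. The operator $L=\frac3{\sqrt5}\Pi$ has $\operatorname{tr}L^2=9$, so its energy is 3. It remains to show that $\mathbb E\,h(LZ)>\mathbb E\,h(Z)$.

**The five-dimensional encoder.** For traceless symmetric $M$, the axis-angle formula gives $h(M)=2\lambda_{\max}(M)$. The largest eigenvalue of $\Pi Z$ is $\sqrt{2/3}\,r\cos\vartheta$. Here $r$ has the $\chi_5$ law, and $\vartheta$ is independent of $r$ with density $\frac32\sin3\vartheta$ on $[0,\pi/3]$. Since $\mathbb E\,r=\frac{8\sqrt2}{3\sqrt\pi}$ and $\mathbb E\cos\vartheta=\frac{27}{32}$,
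$$\mathbb E\,h(LZ)=9\sqrt{\frac3{5\pi}}>3.93 .$$

**The matrix encoder.** We have $h(Z)=s_1+s_2+s_3$, and $\mathbb E\,s_3=0$ by the symmetry $Z\mapsto-Z$. The ordered unsigned singular values have density $\sqrt{2/\pi}\,\prod_{i<j}(s_i^2-s_j^2)\,e^{-|s|^2/2}$. Integrating out the largest and smallest values at $s_2=t$ gives
$$\mathbb E\,s_2=\int_0^\infty2t^4e^{-t^2}dt=\frac{3\sqrt\pi}4,$$
$$\begin{aligned}\mathbb E\,s_1&=\sqrt{\frac2\pi}\int_0^\infty e^{-t^2}\Big[(2t^4+4t^2-2)\int_0^te^{-s^2/2}ds+(2t^3+2t)\,e^{-t^2/2}\Big]dt\\&=\sqrt{\frac2\pi}\Big(\frac52+\frac3{2\sqrt2}\arctan\frac1{\sqrt2}\Big).\end{aligned}$$
Hence $\mathbb E\,h(Z)<1.33+2.52=3.85<\mathbb E\,h(LZ)$. ∎
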